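# Emptiness of Two-Clock Parametric Timed Automata with Strict Guards is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed automata compare clocks with unknown constants. Their emptiness problem was recently shown to be undecidable for two clocks, by a construction in which every guard is an equality. In dense time with strict guards only, undecidability was known for five clocks. We prove that two clocks suffice here as well, with a fixed but large number of real, rational or integer parameters. We also determine the expressive power of these automata. After auxiliary parameters are projected away, their sets of consistent positive real valuations are exactly the effectively open sets. The main ingredient is a test with which an imprecise automaton certifies a nonlinear bound on its own imprecision. For a single real or rational parameter, we show undecidability with strict guards and four clocks, and with one clock in the presence of a fixed MTL formula without punctual constraints.

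## 1 Introduction

Timed automata [1] describe real-time systems by clocks that are compared with constants. In *parametric* timed automata [3], some of the constants are left unspecified. The *emptiness problem* asks whether they can be chosen so that a final location is reached. For one clock this is decidable [3, 13], and for three clocks it is not [3]. The two-clock case was open for over thirty years, until Tan and Wang proved it undecidable [15].

Quaas [14] showed that one clock and one parameter already lead to undecidability if the automaton is checked against metric temporal logic (MTL). She presented this as a step towards the two-clock problem, and she singled out guards of the form $x=p$ as an apparent cause of undecidability. The suspicion is natural, since banning exact time constraints makes real-time logic decidable [2]. Moreover, every guard in the construction of Tan and Wang is an equality.

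This suggests studying *open* automata, whose guards use only $<$ and $>$. Every run of such an automaton survives small changes of the delays and of the parameters. Doyen [9] proved that emptiness is undecidable for open automata with five clocks and two rational parameters. André's survey [4] lists the cases with fewer clocks or parameters as open, and also the case of integer parameters with any number of clocks.

In this paper, we prove that emptiness is undecidable for open automata with **two clocks**, which is the least possible number. The number of parameters is fixed but large, and their values may be real, rational or integer.

The proof gives an exact characterisation. A set of positive real vectors is a projection of the set of consistent valuations of an open two-clock automaton if, and only if, it is a recursively enumerable union of open rational boxes. As far as consistent valuations are concerned, all clocks of an open automaton beyond the second can therefore be traded for parameters.

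The difficulty is as follows. If we replace $x=p$ by $p^-<x<p^+$, then each step makes an error of up to $w=p^+-p^-$. Linear tests can force $w$ below any fixed fraction of another quantity. This is not enough, because the simulated computations have unbounded length. Both clocks are needed to store a single number, so no clock is left to monitor the accumulated error. We need a *nonlinear* upper bound on $w$, and the test that establishes it is itself subject to errors of size $w$. Proposition 3.6 provides such a test.

A separate, shorter argument treats a single real or rational parameter. It gives undecidability for open automata with four clocks, and it removes all equalities from Quaas's result, both in the automaton and in the formula.

***Related work.*** In discrete time, emptiness is decidable for two parametric clocks and one parameter [8, 10], and undecidable for three clocks and one parameter [5]. Storing a number as the difference of two clocks is standard in this literature.

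The closest work is [15], from which we take two ideas. The first is to obtain a polynomial growth bound by running orbit tests for a self-similar map on finitely many linear images of a vector. The second is to use such a bound to verify multiplication by divisibility tests. The tests in [15] follow exact orbits of interval exchanges with flips on integer points.

We use a non-invertible *interval translation map* instead. Such maps were introduced by Boshernitzan and Kornfeld [6]. Our family and its error-free renormalisation are due to Bruin and Troubetzkoy [7]. What we add is the analysis of faulty orbits. For these maps, timing errors grow under renormalisation no faster than a perturbation that the automaton can introduce on purpose. No theorem of [6, 7, 15] is assumed.

Section 4 borrows an idea from [14]: errors that accumulate in one direction can be controlled by a single check at the end.

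## 2 Parametric Timed Automata

A *parametric timed automaton* $\mathcal A$ has a finite alphabet and finite sets of locations, clocks, parameters and edges. Some locations are initial and some are final. An edge joins two locations and carries a letter, a guard and a set of clocks to be reset. A *guard* is a possibly empty conjunction of constraints $z\sim c$, where $z$ is a clock, $c$ is a natural number or a parameter, and ${\sim}\in\{<,\le,=,\ge,>\}$. The automaton is *open* if only $<$ and $>$ occur. A clock is *parametric* if it is compared with a parameter.

A *valuation* $\pi$ assigns a positive real to each parameter. A $\pi$-run starts in an initial location with all clocks zero. In each step, all clocks advance by a common real delay $\delta\ge0$, an edge with a true guard is taken, and its resets are applied. In *discrete time*, delays and parameter values must be integers.

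A finite run is *successful* if it ends in a final location. We write $L_\pi(\mathcal A)$ for the set of timed words read by successful $\pi$-runs. We call $\pi$ *consistent* if there is such a run, and write $\Pi(\mathcal A)$ for the set of consistent valuations. Letters matter only in Section 4.

> **Emptiness Problem for Open Parametric Timed Automata**
> **INPUT:** An open parametric timed automaton $\mathcal A$.
> **QUESTION:** Is $\Pi(\mathcal A)$ non-empty?

**Example 2.1.** Two clocks $x,y$ and strict guards can check any strict linear inequality with rational coefficients. Clear denominators and write the inequality as
$$c_1+\dots+c_m<c'_1+\dots+c'_n,$$
where each summand is a parameter or $1$. By adding a parameter to both sides, we may assume $m,n\ge1$.

The automaton first resets both clocks. It then takes the edges $(x>c_i,\ x:=0)$ for $i=1,\dots,m$ and the edges $(y<c'_j,\ y:=0)$ for $j=1,\dots,n$. It may interleave the two sequences in any way that ends with a $y$-edge. The time taken is greater than $\sum c_i$ and less than $\sum c'_j$, so the inequality holds. Conversely, if it holds, then steps of lengths $c_i+\tau$ and $c'_j-\tau$ give a run for small $\tau>0$.

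A set $O\subseteq\mathbb R_{>0}^k$ is *effectively open* if it is the union of a recursively enumerable family of open boxes with rational corners.

**Lemma 2.2.** *If $\mathcal A$ is open, then $\Pi(\mathcal A)$ is effectively open, and every consistent valuation has a successful run with positive rational delays.*

*Proof.* A run satisfies finitely many strict inequalities, so its delays can be moved to nearby positive rationals. Now enumerate all paths from an initial to a final location, together with all choices of rational delays. For each choice, the valuations satisfying the guards form a computable open rational box, possibly empty or unbounded. The union of these boxes is $\Pi(\mathcal A)$. ∎

The same perturbation argument shows that emptiness of an open automaton is unaffected if we allow the parameter value $0$, or allow only rational values.

## 3 Main Result

**Theorem 3.1.** *For $O\subseteq\mathbb R_{>0}^k$, the following are equivalent.*

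1. *$O$ is effectively open.*
2. *$O$ is the projection of $\Pi(\mathcal A)$ to $k$ of the parameters, for some open automaton $\mathcal A$.*
3. *$O$ is such a projection for some open automaton with two clocks.*

*The automaton in (3) can be computed from an enumeration of boxes for $O$.*

**Theorem 3.2.** *There is a number $m$ such that the emptiness problem is undecidable for automata with two clocks and $m$ parameters in which every constraint has the form $z<p$ or $z>p$ with $p$ a parameter. This holds in dense time for real, rational and integer parameter values, and in discrete time.*

We prove the two theorems together. Section 3.1 replaces clocks by an imprecise register. Sections 3.2 and 3.3 construct the test that bounds the imprecision. Sections 3.4 and 3.5 use it to encode Diophantine equations.

### 3.1 Register Programs

Fix finitely many variables ranging over the positive reals. A *term* is an affine expression in these variables with rational coefficients. A *program* is a finite directed graph with a start node and a final node, whose edges are labelled by triples of terms $(t_1,t_2,t)$. Such an edge checks that a register lies in $[t_1,t_2]$ and then adds $t$ to it.

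Let the variables have fixed values, and let $\eta\ge0$. An *$\eta$-run* is a path from the start node to the final node together with reals $d_0=0,d_1,d_2,\dots$ such that the label $(t_1,t_2,t)$ of the $i$-th edge satisfies
$$t_1-\eta\le d_{i-1}\le t_2+\eta,\qquad |d_i-d_{i-1}-t|\le\eta .$$

A *system* consists of finitely many programs and finitely many strict inequalities between terms. An assignment is an *$\eta$-solution* if the inequalities hold and every program has an $\eta$-run. A $0$-solution is called *exact*. A system is *homogeneous* if none of its terms has a constant summand.

**Lemma 3.3.** *Given a system and one of its variables $w$, one can compute an open two-clock automaton $\mathcal A$ whose parameters include the variables, such that:*

- *(a) every $\pi\in\Pi(\mathcal A)$ restricts to a $\pi(w)$-solution;*
- *(b) every exact solution extends to some $\pi\in\Pi(\mathcal A)$.*

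*The additional parameters depend only on the programs. If the system is homogeneous, then no guard contains a numerical constant.*

*Proof.* Split each program edge $(t_1,t_2,t)$ into three *moves*, with amounts $-t_1$, $t_1-t_2$ and $t_2+t$. Introduce a parameter $o$. For every amount $h$ that occurs, and for $h=0$, introduce parameters $p_h^-,p_h^+$ and the inequalities
$$o+h-w/6<p_h^-,\qquad p_h^+<o+h+w/6 .$$
The automaton first checks these inequalities and those of the system, as in Example 2.1. It then simulates the programs one after another, resetting both clocks before each.

The register is $d=x-y$. A move by $h$ consists of the two edges
$$(p_0^-<x<p_0^+,\ x:=0)\qquad\text{and}\qquad(p_h^-<y<p_h^+,\ y:=0).$$
In the first move of a program edge, $y$ must be reset last. In the second, $x$ must be reset last. In the third, both orders are allowed.

(a) Delays leave $d$ unchanged. Resetting $x$ subtracts the value of $x$ from $d$, and resetting $y$ adds the value of $y$. Hence a move changes $d$ by $h$, with an error below $w/3$. After a move we have $d\ge0$ if $y$ was reset last, and $d\le0$ if $x$ was reset last. The three moves therefore imply $t_1-w\le d\le t_2+w$ for the initial value $d$, and they add $t$ with an error below $w$.

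(b) Fix a $0$-run of each program. Choose $o$ so large that $o+h>|d|+w$ for all amounts $h$, including $0$, and all values $d$ occurring between moves. Put $p_h^\pm=o+h\pm w/7$.

At the start of a move, one clock is $0$ and the other is $|d|$. So we can reset $x$ when it equals $o$, and $y$ when it equals $o+h$. The time of the $y$-reset minus the time of the $x$-reset is $d+h$, the new register value. Thus the prescribed orders are possible. ∎

### 3.2 Renormalising Faulty Orbits

A triple $s=(\ell,a,b)$ is *ordered* if $0<b<a<\ell$. An ordered triple defines three *branches*:

| branch | domain | shift |
|---|---|---|
| $A$ | $[a,\ell]$ | $-a$ |
| $B$ | $[b,a]$ | $-b$ |
| $C$ | $[0,b]$ | $\ell-b$ |

Let $u\ge0$, and let $\omega=(\omega_A,\omega_B,\omega_C)$ be non-negative. A *$(u,\omega)$-orbit* of $s$ is a sequence $d_0=0,d_1,\dots,d_m$, with $m\ge0$, together with a branch for each step. If step $i$ uses the branch $J$, then $d_{i-1}$ must be within $u$ of the domain of $J$, and $d_i-d_{i-1}$ must be within $\omega_J$ of its shift. The orbit is *exact* if $u=0$ and $\omega=0$.

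We say that $s$ *passes with $(u,\omega)$* if it is ordered and has two $(u,\omega)$-orbits, one ending within $u$ of $a$ and one ending within $u$ of $b$.

Define
$$\beta(s)=2a+b-\ell,\qquad Ms=(a,\ b,\ \beta(s)),\qquad N\omega=(\omega_B,\ 2\omega_A+\omega_C,\ \omega_A+\omega_C).$$
The *margin* of $s$ and the *total error* are
$$\mu(s)=\min\{b,\ a-b,\ \ell-a-b,\ 3a-\ell\},\qquad \varepsilon(u,\omega)=2(u+\omega_A+\omega_B+\omega_C).$$
Every triple with positive margin is ordered.

**Lemma 3.4.** *Suppose that $s$ passes with $(u,\omega)$ and that $\varepsilon(u,\omega)<\mu(s)$. Put $u'=u+\omega_A+\omega_C$. Then:*

- *(a) $\beta(s)\ge-\varepsilon(u,\omega)$;*
- *(b) if $Ms$ is ordered, then it passes with $(u',N\omega)$.*

*Proof.* Write $b'=\beta(s)$. Consider a $(u,\omega)$-orbit that ends within $u$ of $a$ or of $b$. Call a point *low* if it is smaller than $a-u$. The branch $A$ cannot be used at a low point. The assumption on the margin gives four facts.

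- The point $d_0=0$ is low.
- A point reached by $B$ is at most $a+u-b+\omega_B$, so it is low.
- A point reached by $C$ is at least $\ell-b-u-\omega_C>a+u$. The orbit cannot end there, and the next branch is $A$.
- A point reached by the consecutive branches $CAA$ is at most $\ell+u-2a+\omega_C+2\omega_A$, so it is low.

Consequently, the sequence of branches splits into blocks
$$A'=B,\qquad B'=CAA,\qquad C'=CA.$$
Their shifts are $-b$, $-b'$ and $a-b'$, which are the three shifts for $Ms$. Their errors are bounded by the three entries of $N\omega$.

Let $d$ be the starting point of a block. For $A'$, the point $d$ is within $u$ of $[b,a]$. For $B'$ and $C'$, we have $-u\le d\le b+u$, and the point $d^*$ reached after $CA$ satisfies
$$|(d^*-a)-(d-b')|\le\omega_A+\omega_C. \tag{1}$$
In a block $B'$, the branch $A$ is used at $d^*$. Hence $d^*\ge a-u$ and $d\ge b'-u'$. After a block $C'$, the orbit ends or continues with $B$ or $C$. Hence $d^*\le a+u$ and $d\le b'+u'$. So if $Ms$ is ordered, the block boundaries form a $(u',N\omega)$-orbit of $Ms$.

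Now take the orbit that ends within $u$ of $a$. Its last point is not low, so it has a last block, and this block is $C'$. By (1), the starting point $d$ of this block satisfies $|d-b'|\le u'$. Since $d\ge-u$, we get $b'\ge-u-u'$, which proves (a).

For (b), deleting this last block gives an orbit of $Ms$ that ends within $u'$ of its third entry $b'$. The orbit of $s$ that ends within $u$ of $b$ gives an orbit of $Ms$ that ends within $u$ of its second entry. ∎

Thus $s$ cannot pass with small errors if its iterates under $M$ keep a positive margin until $\beta$ becomes negative. We now identify triples that behave in this way.

Both $M$ and $N$ have the characteristic polynomial $X^3-X^2-2X+1$, with roots
$$\lambda_0\approx0.44504,\qquad\lambda_1\approx1.80194,\qquad\lambda_2\approx-1.24698 .$$
The vectors $e_i=(1,\lambda_i,\lambda_i^2)$ satisfy $Me_i=\lambda_ie_i$ and $\beta(e_i)=\lambda_i^3$. Write $s=\sum_i\xi_i(s)e_i$. Lagrange interpolation gives, for $\{i,j,k\}=\{0,1,2\}$,
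$$\xi_i(\ell,a,b)=\frac{b-(\lambda_j+\lambda_k)a+\lambda_j\lambda_k\ell}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)} .$$
In particular $\xi_1(1,0,0)\ne0$, and $\xi_0(s)\approx0.979\,\ell+0.242\,a-0.436\,b$. So $\xi_0(s)>\ell/2$ for every ordered triple.

Define the following, the first only when $\xi_0(s)>0$:
$$\rho(s)=\frac{\max\{|\xi_1(s)|,|\xi_2(s)|\}}{\xi_0(s)},\qquad\theta(s)=\xi_0(s)-50|\xi_1(s)|-20|\xi_2(s)| .$$
The function $\rho$ is bounded on ordered triples. Fix a bound $c_0\ge5$, and let $Z$ be the compact set of all $z\in\mathbb R^3$ with $\xi_0(z)=1$ and $1\le\rho(z)\le c_0$.

**Lemma 3.5.**

- *(a) If $\theta(s)>0$, then $\mu(M^{-j}s)\ge\theta(s)/11$ for all $j\ge0$.*
- *(b) There is a finite set $G$ of rational matrices, each commuting with $M$ and mapping $e_0$ to a positive multiple of $e_0$, such that for every $z\in Z$ some $g\in G$ satisfies $\theta(gz)>1$ and $\beta(gz)<-1$.*

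*Proof.* (a) The set $\{s:\xi_0(s)=1,\ \theta(s)\ge0\}$ is the convex hull of four points:

| point | $(\ell,a,b)$, rounded | $\mu$, rounded |
|---|---|---|
| $e_0+e_1/50$ | $(1.02,\ 0.4811,\ 0.2630)$ | $0.218$ |
| $e_0-e_1/50$ | $(0.98,\ 0.4090,\ 0.1331)$ | $0.133$ |
| $e_0+e_2/20$ | $(1.05,\ 0.3827,\ 0.2758)$ | $0.098$ |
| $e_0-e_2/20$ | $(0.95,\ 0.5074,\ 0.1203)$ | $0.120$ |

All four margins exceed $1/11$. Since $\mu$ is concave and positively homogeneous, $\theta(s)>0$ implies $\mu(s)\ge\xi_0(s)/11\ge\theta(s)/11$. It also implies $\theta(M^{-1}s)\ge\theta(s)$, because $0<\lambda_0<1<|\lambda_1|,|\lambda_2|$. The claim follows by induction.

(b) The set $D=\{s:\theta(s)>0,\ \beta(s)<0\}$ is open and closed under positive scaling. We have $\lambda_0^3\approx0.0881$, $\lambda_1^3\approx5.851$ and $\lambda_2^3\approx-1.939$. Hence $D$ contains $e_0-e_1/60$ and $e_0+e_2/21$.

Let $z\in Z$. For a polynomial $f$, the matrix $f(M)$ multiplies the coordinate $\xi_i$ by $f(\lambda_i)$. At least one of $\xi_1(z),\xi_2(z)$ is non-zero. By interpolation, some real polynomial $f$ therefore makes $f(M)z$ equal to one of the two points above.

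Approximate the coefficients of $f$ by rationals and multiply by a large integer. This gives a rational polynomial $g$ in $M$ with $\theta(gz)>1$ and $\beta(gz)<-1$. Its eigenvalue at $e_0$ is $\xi_0(gz)>1$. The two inequalities remain true in a neighbourhood of $z$, and finitely many such neighbourhoods cover $Z$. ∎

### 3.3 Excluding Large Errors

Fix $G$ as in Lemma 3.5. In the next proposition, $v$ is both the error per step and the scale of a deliberate perturbation of $s$.

**Proposition 3.6.** *There is a positive integer $H$ with the following property. Let $s=(\ell,a,b)$ be ordered, and let $u,v>0$. Suppose that all the triples*
$$g\,s\quad\text{and}\quad g\,\bigl(s+(Hv,0,0)\bigr)\qquad(g\in G) \tag{2}$$
*pass with $(u,(v,v,v))$. Then $\ell v^2\le u^3$.*

*Proof.* Start with $(u,(v,v,v))$ and apply $j$ times the update of errors in Lemma 3.4(b). Let $\varepsilon_j$ be the resulting total error. The matrix $N$ is diagonalisable with spectral radius $\lambda_1>1$. Summing a geometric series gives an absolute constant $c_1\ge1$ with
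$$\varepsilon_j\le2u+c_1\lambda_1^jv. \tag{3}$$
Choose $H$ such that $H\,|\xi_1(1,0,0)|\ge880\,c_0c_1$.

One of the two ordered triples $s$ and $s+(Hv,0,0)$, call it $r$, then satisfies
$$|\xi_1(r)|\ge440\,c_0c_1v .$$
In particular $\rho(M^nr)\to\infty$. Let $n\ge0$ be least with $\rho(M^nr)\ge1$. We have $\rho(r)\le c_0$, and each application of $M$ multiplies $\rho$ by at most $\lambda_1/\lambda_0<5$. Hence $\rho(M^nr)\le c_0$. Put $\sigma=\xi_0(M^nr)=\lambda_0^n\xi_0(r)$. Then $M^nr/\sigma\in Z$, and
$$\ell\lambda_0^n\le2\sigma,\qquad c_1\lambda_1^nv\le\frac{|\xi_1(M^nr)|}{440\,c_0}\le\frac{\sigma}{440}. \tag{4}$$

By Lemma 3.5(b), some $g\in G$ satisfies $\theta(M^ngr)>\sigma$ and $\beta(M^ngr)<-\sigma$. By Lemma 3.5(a),
$$\mu(M^jgr)\ge\sigma/11\qquad(0\le j\le n).$$

Assume that $44u<\sigma$. Then (3) and (4) give $\varepsilon_j<\sigma/22+\sigma/440<\sigma/11$ for all $j\le n$. The triple $gr$ passes by hypothesis. Applying Lemma 3.4(b) $n$ times shows that $M^ngr$ passes with total error $\varepsilon_n$. Lemma 3.4(a) now yields $\beta(M^ngr)\ge-\sigma/11$, a contradiction.

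So $\sigma\le44u$. By (4), we have $\ell\lambda_0^n\le88u$ and $\lambda_1^nv\le u/10$. Since $\lambda_0\lambda_1^2>1$,
$$\ell v^2\le(\ell\lambda_0^n)(\lambda_1^nv)^2\le u^3 .\qquad∎$$

The set $G$ and the integer $H$ are fixed once and for all. They do not depend on the input of any reduction below.

We turn the proposition into a homogeneous system $\mathrm{Gap}(u,v)$ over the variables $\ell,a,b,u,v$. Its inequalities say that $2v<u$, that $s=(\ell,a,b)$ is ordered, and that all triples in (2) are ordered. For each triple $(\bar\ell,\bar a,\bar b)$ in (2) and each $c\in\{\bar a,\bar b\}$, it has one program. The start node of this program carries the three loops
$$\left(\bar a-\tfrac u2,\ \bar\ell+\tfrac u2,\ -\bar a\right),\qquad\left(\bar b-\tfrac u2,\ \bar a+\tfrac u2,\ -\bar b\right),\qquad\left(-\tfrac u2,\ \bar b+\tfrac u2,\ \bar\ell-\bar b\right),$$
and an edge $(c-\frac u2,\ c+\frac u2,\ 0)$ leads to the final node.

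**Lemma 3.7.**

- *(a) Every $\eta$-solution of $\mathrm{Gap}(u,v)$ with $\eta\le v$ satisfies $v/\ell\le(u/\ell)^{3/2}$.*
- *(b) Let $\ell,u>0$ be arbitrary, and put $(\ell,a,b)=\ell e_0$. Then every sufficiently small $v>0$ gives an exact solution.*

*Proof.* (a) We have $u/2+\eta\le u$, so all triples in (2) pass with $(u,(v,v,v))$. Apply Proposition 3.6.

(b) Put $\delta=u/4$. Call a positive multiple $r=(\bar\ell,\bar a,\bar b)$ of $e_0$ *good* if it has an exact orbit ending in $[\bar a-\delta,\bar a]$ and an exact orbit ending in $[\bar b-\delta,\bar b]$. If $\bar a\le\delta$, the orbit without steps shows that $r$ is good.

Suppose that $Mr=\lambda_0r$ is good, and put $b'=\beta(r)$. We have $\bar a+\bar b<2\bar a<\bar\ell$. So the branches $CA$ can be applied exactly on $[0,b']$, and the branches $CAA$ on $[b',\bar b]$. Expanding the blocks from Lemma 3.4 therefore turns exact orbits of $Mr$ into exact orbits of $r$.

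One of the resulting orbits ends in $[\bar b-\delta,\bar b]$. The other ends at some $d\in[b'-\delta,b']$, and $d\ge0$ because exact orbits are non-negative. Appending $CA$ leads to $\bar a+d-b'\in[\bar a-\delta,\bar a]$. Thus $r$ is good. Since $\lambda_0^n\to0$, every positive multiple of $e_0$ is good.

For $v=0$, all triples in (2) are positive multiples of $e_0$. So all inequalities of the system hold, and each program has a $0$-run in which all checks hold strictly. By continuity, the same finitely many paths work for all small $v>0$. ∎

### 3.4 Encoding Arithmetic

A *Diophantine system* $E$ has finitely many unknowns $n_i$ ranging over the positive integers. Its equations have the forms $n_i=e$, $n_i+n_j=n_h$ and $n_in_j=n_h$, where $e$ is a positive integer. We use the Davis–Putnam–Robinson–Matiyasevich theorem [12] in the following form: *every recursively enumerable set of tuples of positive integers is a projection of the solution set of a Diophantine system, which can be computed from an enumeration of the set.*

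Given $E$, we define a homogeneous system $S_E$. Its variables are $\ell,a,b,u_0,\dots,u_6$, and two variables $X_i,Y_i$ for each unknown. We abbreviate
$$U=u_0,\qquad V=u_4,\qquad w=u_6 .$$
The intention is that $X_i=n_iU$ and $Y_i=n_iV$, so that each number is stored in a coarse unit and in a fine unit.

For terms $t,t'$, let $\mathrm{Div}(t,t')$ be the program with a loop $(0,t',t)$ at the start node and an edge $(t',t',0)$ to the final node. The system $S_E$ consists of:

- the systems $\mathrm{Gap}(u_{j-1},u_j)$ for $j=1,\dots,6$, all sharing $\ell,a,b$;
- the inequality $100U<\ell$;
- for each unknown, the inequalities $U/2<X_i<\ell$ and $Y_i<U/4$, and the programs $\mathrm{Div}(U,X_i)$ and $\mathrm{Div}(U+V,\,X_i+Y_i)$;
- for each equation $n_i=e$, the inequalities $|X_i-eU|<U/2$;
- for each equation $n_i+n_j=n_h$, the inequalities $|X_i+X_j-X_h|<U/2$;
- for each equation $n_in_j=n_h$, the program $\mathrm{Div}(U+Y_i,\,X_j+Y_h)$.

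**Lemma 3.8.**

- *(a) For every $w$-solution of $S_E$, there is a solution of $E$ with $|X_i-n_iU|<U$ for all $i$.*
- *(b) For every solution of $E$ and every $U>0$, there is an exact solution of $S_E$ with this value of $U$ and with $X_i=n_iU$ for all $i$.*

*Proof.* (a) Put $Q=\ell/U>100$. The $u_j$ decrease, so $w\le u_j$ for all $j$. Lemma 3.7(a) gives $u_j/\ell\le(u_{j-1}/\ell)^{3/2}$. Since $(3/2)^4>5$ and $(3/2)^2>2$, we get $V/\ell\le Q^{-5}$ and $w/\ell\le(V/\ell)^2$. Thus
$$V\le U/Q^4,\qquad w\le V/Q^5 .$$

A $w$-run of $\mathrm{Div}(t,t')$ that takes the loop $q$ times shows $|qt-t'|\le(q+1)w$. In all our programs $t\ge U$ and $t'\le\ell+U/4$, so $q+1\le2Q$. Hence
$$|qt-t'|\le\delta,\qquad\text{where }\ \delta=2Qw\le2V/Q^4 .$$

Let $n_i$ be the number of loops in a $w$-run of $\mathrm{Div}(U,X_i)$. Then $|X_i-n_iU|\le\delta$ and $1\le n_i\le2Q$. Since $3\delta<U/2$, these numbers satisfy all equations of the first two forms.

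The program $\mathrm{Div}(U+V,X_i+Y_i)$ gives an integer $0\le q\le2Q$ with
$$|(q-n_i)U+qV-Y_i|\le2\delta .$$
Each of $qV$, $Y_i$ and $2\delta$ is smaller than $U/4$. Therefore $q=n_i$ and $|Y_i-n_iV|\le2\delta$. In particular, $Y_i\le3QV$.

For an equation $n_in_j=n_h$, we obtain an integer $0\le q\le2Q$ with
$$|(q-n_j)U+qY_i-Y_h|\le2\delta .$$
Here $qY_i\le6Q^2V<U/4$. So $q=n_j$ and $|n_jY_i-Y_h|\le2\delta$. It follows that
$$|n_in_j-n_h|\,V\le(2n_j+4)\,\delta\le(8Q+8)\,V/Q^4<V .$$
Hence $n_in_j=n_h$.

(b) Choose $\ell$ larger than $100U$ and all $n_iU$, and put $(\ell,a,b)=\ell e_0$. Using Lemma 3.7(b), choose $u_1,\dots,u_6$ one after another, with $u_4$ so small that $n_iV<U/4$ for all $i$. Put $X_i=n_iU$ and $Y_i=n_iV$. All inequalities hold. The three kinds of $\mathrm{Div}$-programs have $0$-runs with $n_i$, $n_i$ and $n_j$ loops, respectively. ∎

### 3.5 The Reduction

**Proof of Theorem 3.1.** Clearly (3) implies (2). Lemma 2.2 shows that (2) implies (1), since projections of boxes are boxes.

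Assume (1). Consider the tuples $(n_0,\dots,n_k)$ of integers greater than $2$ for which
$$\prod_{i=1}^k\left[\frac{n_i-2}{n_0+2},\ \frac{n_i+2}{n_0-2}\right] \tag{5}$$
is contained in one of the boxes enumerated for $O$. These tuples form a recursively enumerable set. Compute a Diophantine system $E$ whose solution set projects onto it. Extend $S_E$ by variables $p_1,\dots,p_k$ and the inequalities
$$|X_0-1|<U,\qquad|X_i-p_i|<U\quad(1\le i\le k).$$
Let $\mathcal A$ be the automaton that Lemma 3.3 gives for this system and the variable $w$.

Take a consistent valuation of $\mathcal A$. Lemmas 3.3(a) and 3.8(a) give a solution of $E$ with $|1/U-n_0|<2$ and $|p_i/U-n_i|<2$. So $(p_1,\dots,p_k)$ lies in the box (5), and hence in $O$.

Conversely, let $(p_1,\dots,p_k)\in O$. Put $U=1/n_0$ and $n_i=\lceil n_0p_i\rceil$. For large $n_0$, all these integers exceed $2$, and (5) lies in an enumerated box. Then $(n_0,\dots,n_k)$ extends to a solution of $E$. The exact solution from Lemma 3.8(b) satisfies the added inequalities. By Lemma 3.3(b), it extends to a consistent valuation. ∎

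**Proof of Theorem 3.2.** Fix a Diophantine system such that the set of values taken by $n_1$ in its solutions is undecidable. For a positive integer $e$, let $E_e$ be this system together with the equation $n_1=e$. Let $\mathcal A_e$ be the automaton that Lemma 3.3 gives for $S_{E_e}$ and $w$. By Lemmas 3.3 and 3.8, $\Pi(\mathcal A_e)$ is non-empty exactly when $E_e$ is solvable.

The number $e$ occurs only in inequalities, so the set of parameters does not depend on $e$. The system is homogeneous, so every constraint has the form $z<p$ or $z>p$.

If $\Pi(\mathcal A_e)$ is non-empty, Lemma 2.2 gives a successful run with rational parameter values and rational delays. The guards contain no numerical constants, so we may multiply all these numbers by a common denominator. This gives a successful run in discrete time. Hence all versions of the problem have the same answer on $\mathcal A_e$. ∎

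## 4 One Parameter and Metric Temporal Logic

As in [14], we interpret MTL over finite timed words, with a strict until modality. The formula $\varphi_1\mathsf U_I\varphi_2$ holds at a position if $\varphi_2$ holds at a later position whose time distance lies in $I$, and $\varphi_1$ holds at all positions strictly in between. We omit $I=[0,\infty)$. The formula $\mathsf G\varphi$ says that $\varphi$ holds at all later positions. A word belongs to $L(\varphi)$ if $\varphi$ holds at its first position.

**Theorem 4.1.** *In dense time, with one real or rational parameter, the following problems are undecidable:*

- *(a) emptiness for open automata with four clocks;*
- *(b) emptiness for open automata with five clocks, only one of which is parametric;*
- *(c) for a fixed MTL formula $\varphi$ whose only time constraints are $<1$ and $>1$: given a deterministic open automaton $\mathcal A$ with one clock, is $L_\pi(\mathcal A)\cap L(\varphi)$ non-empty for some $\pi$?*

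The question in (c) is the one that the reduction in [14] shows to be undecidable, there with equalities in both $\mathcal A$ and $\varphi$.

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with both counters zero. We assume that a counter is decremented only right after it was tested to be positive, and that both counters are emptied before halting.

There are two *slow* signals $s_1,s_2$ and two *fast* signals $f_1,f_2$. A signal $c$ occurs either as the letter $c$ or as the *marked* letter $\hat c$. Our words consist of a start letter followed by *rounds*. Each round contains every signal once, in any order.

The *timing rule* concerns the distance from an occurrence of a signal to its previous occurrence, or to the start letter if there is none. For unmarked occurrences, this distance must be greater than $1$ for slow signals and less than $1$ for fast signals. For marked occurrences, the same holds with $p$ in place of $1$.

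A *shift* of $c$ consists of two rounds. The first has no marks, and in the second only $c$ is marked. A deterministic finite automaton follows the program of the machine and demands the following.

- To increment counter $i$, shift $s_1$ and $f_i$ three times each.
- To decrement counter $i$, shift $s_2$ and $f_{3-i}$ three times each.
- To test counter $i$, read an unmarked round. Take the zero branch exactly when $f_i$ precedes $s_2$.
- On halting, shift $f_1$ and $f_2$ once each and read a last unmarked round. Accept if in this round $s_1$ precedes $f_1$ and $s_2$ precedes $f_2$.

We claim that the machine halts exactly when, for some $p$, some accepted word obeys the timing rule.

Put $\tau=p-1$, and let $k_c$ count the marked occurrences of $c$ so far. Under the timing rule, $c$ occurs in round $n$ at time $n+k_c\tau+E_c$ if it is slow, and at time $n+k_c\tau-E_c$ if it is fast. Time is measured from the start letter, and the errors $E_c$ are positive and increase from round to round. Between instructions we have
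$$k_{f_i}-k_{s_2}=3\gamma_i,\qquad k_{f_1}+k_{f_2}=k_{s_1}+k_{s_2},$$
where $\gamma_i$ is the number of increments minus the number of decrements of counter $i$.

Suppose that the word is accepted. Adding the two order conditions of the last round gives $\sum_cE_c\le2\tau$. So $\tau>0$, and the same bound holds in all earlier rounds. In a test of counter $i$, the time of $f_i$ minus the time of $s_2$ therefore lies in $[3\gamma_i\tau-2\tau,\ 3\gamma_i\tau)$. This difference is negative if $\gamma_i=0$ and positive if $\gamma_i\ge1$. By induction all branches are correct, and the machine halts.

Conversely, suppose that the machine halts. Choose a rational $\tau>0$ such that $\tau$ times the total number of shifts is below $1/4$. Choose positive increasing errors whose sum stays below $\tau$. Then rounds do not overlap, and all tests have the correct outcome. All $k_c$ are equal before the last two shifts, so the last round has the required order. This proves the claim.

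For (a), enforce the timing rule with one clock per signal.

For (b), use these four clocks to check only the unmarked occurrences. A fifth clock $x$ is reset at $c$ in the first round of each shift of $c$, and is compared with $p$ at $\hat c$.

For (c), keep only the clock $x$, and let the formula check the unmarked occurrences. Put $o_c=c\vee\hat c$. Let $I_c=(1,\infty)$ for slow signals and $I_c=[0,1)$ for fast signals. Define
$$\psi_c=(\neg o_c\,\mathsf U\,c)\rightarrow(\neg o_c\,\mathsf U_{I_c}\,c),\qquad\varphi=\bigwedge_c\bigl(\psi_c\wedge\mathsf G(o_c\rightarrow\psi_c)\bigr).$$
This formula does not depend on the machine. ∎

## 5 Discussion

Banning equality does not move the decidability border in terms of the total number of clocks: emptiness is decidable for one clock and undecidable for two. In our reductions, the consistent valuations form an open set. The tolerance depends on the instance, however, and our results say nothing about a relative precision that is fixed in advance.

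Quaas also pointed to L/U-automata, in which no parameter serves as both a lower and an upper bound, and for which emptiness is decidable [11]. The part of $\mathcal A_e$ that simulates the programs is an L/U-automaton and does not depend on $e$. So there is a *fixed* open two-clock L/U-automaton for which it is undecidable whether some consistent valuation satisfies a given finite set of strict linear inequalities.

We have not tried to minimise the number of parameters in Theorem 3.2. It would be interesting to know the least number that suffices, and whether Theorem 4.1(a) holds with three clocks.
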